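# μ-MaxWeight with SCA Power Control Can Lose a Factor of Almost n/2 Against No Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cross-layer policy of Kasparick and Wunder, in which a cost function turns backlogs into link weights. Successive convex approximation (SCA), started in each slot from the high-SINR approximation, then turns the weights into powers. We study the worst-case throughput of this policy in single-hop networks with $n$ links and Poisson traffic.

We construct networks in which the policy is unstable at a fraction $(2+\epsilon)/(n-1)$ of the rates obtained when all links simply transmit at full power. One network defeats all weights that are, up to a prescribed constant factor, powers of the backlogs of bounded degree, whatever their coefficients. Here SCA is run to convergence or to a sufficiently small tolerance. The constant 2 is asymptotically exact: in every network with positive gains, converged SCA with a suitably weighted linear cost supports a fraction $(2-o(1))/n$ of the rates of any given positive power vector. Relative to a constant power vector, MaxWeight weights suffer the same loss even for nodes on a line with pure path loss and equal noise powers.

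## I. Introduction

The MaxWeight policy of Tassiulas and Ephremides [2] is throughput optimal, provided that a weighted sum rate is maximized in every time slot [3]. When interference is treated as noise, this maximization is NP-hard [4], [5]. Implementations therefore use a local solver, and a common choice is the SCA method of [6].

Kasparick and Wunder [1] combine this solver with their $\mu$-MaxWeight framework, where the weights are derived from a cost function chosen by the designer. In their simulated network, the resulting policy supports considerably more traffic than transmission without power control. This suggests two improvements of their results. First, the comparison might hold in every network, at least up to a constant factor. Second, where the solver performs badly, a better cost function might compensate for it. We show that both improvements fail, and we determine by how much.

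### A. Contributions

All results concern single-hop networks with $n$ links, positive gains and independent Poisson arrivals.

We construct a network in which the SCA-based policy is unstable at a fraction $(2+\epsilon)/(n-1)$ of the full-power rates (Theorem 3). For a fixed value of the perturbation parameter of [1], the same network works for all three cost functions proposed there, with arbitrary coefficients and target levels. The result holds for converged SCA. It also holds under the termination rule of [1] if the tolerance is below a network-dependent threshold. We obtain corresponding examples in the path-loss model, where the comparison is with a constant power vector (Theorem 4).

We then match the construction. Under condition (A2) of [1], SCA with any number of iterations supports every fraction below $1/n$ of the rates of a constant power vector (Theorem 1). With explicitly chosen cost coefficients, any solver that returns KKT points supports a fraction $(2-O(n^{-1/2}))/n$ (Theorem 2). Thus, within the class of weights considered, the best cost function guarantees $(2+o(1))/n$ under converged SCA.

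The examples use a very wide range of gains. They limit what can be guaranteed, and they do not contradict the simulations in [1].

### B. Related Work

The closest works are [1] and the paper of Matskani, Sidiropoulos and Tassiulas [5], who applied SCA to back-pressure power control. Both assess the resulting throughput numerically. Xi and Yeh [7] prove throughput optimality when the link rates themselves are given by the high-SINR formula. Ju, Liang, Li and Yang [8] obtain optimality by combining randomized SCA with a pick-and-compare step. Neither result covers the deterministic initialization used in [1].

An approximation ratio that holds in every slot yields a corresponding fraction of the capacity region [9]. However, a bad ratio for some weights does not imply instability, since the queues may avoid those weights. Our construction therefore controls the entire SCA trajectory for a large set of weights, including all ties. The question is analogous to that of the efficiency ratio of greedy scheduling [10], but we are not aware of a published bound of this kind for SCA.

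Our drift criteria are variants of standard ones [11], [12]. Convergence of SCA to a KKT point is stated in [6]. Because powers tend to zero in our examples, we include a proof that covers this case, following the Łojasiewicz argument of [13], [14].

### C. Organization

Section II gives the system model, and Section III collects the preliminaries. Section IV states the throughput bounds. Section V presents the network behind the negative results, and Section VI concludes. The proofs are in the appendices.

### D. Notation

Inequalities between vectors hold componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the $l_1$ norm. Logarithms are natural. We write $H(\alpha)$ for the binary entropy and $\mathrm{KL}(\alpha\|\alpha')$ for the binary relative entropy. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. Auxiliary symbols are local to each proof.

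## II. System Model

We use the single-hop case of the model in [1, Sec. VI-C]. There are $n\ge2$ links, each with its own transmitter, receiver and queue. The gain from transmitter $j$ to receiver $l$ is $g_{jl}>0$, and the noise power at receiver $l$ is $\sigma_l>0$. Bandwidth and maximum power are normalized to one. For $p\in[0,1]^n$, let

$$
I_l=\sigma_l+\sum_{j\ne l}g_{jl}p_j,\qquad J_l=I_l+g_{ll}p_l,\qquad \gamma_l=\frac{g_{ll}p_l}{I_l},\qquad r_l=\log(1+\gamma_l). \tag{1}
$$

The backlog $Q(t)\in\mathbb R_+^n$ evolves as

$$
Q(t+1)=[Q(t)-r(p(t))]^++A(t+1), \tag{2}
$$

where the $A_l(t)$ are independent Poisson variables with means $\lambda_l>0$. We denote the current backlog by $x$. The *drift* of a function of the backlog is its expected one-slot increment, given the past and the current power vector.

### A. Stability

**Definition 1.** The system is *stable* if $\sup_t\mathbb E\|Q(t)\|<\infty$ for every initial state. It is *transient* if $\|Q(t)\|\to\infty$ almost surely for every initial state.

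A stable system is $f$-stable in the sense of [1], with $f=\|\cdot\|$. A transient system is not $f$-stable for any $f$.

For a reference vector $p^\circ\in(0,1]^n$, we write $I^\circ,\gamma^\circ,r^\circ$ for the quantities in (1). Using $p^\circ$ in every slot stabilizes every $\lambda$ with $\lambda_l<r_l^\circ$ for all $l$. In particular, transmission at full power, which is the baseline without power control in [1], stabilizes $\beta r(\mathbf 1)$ for every $\beta<1$.

## III. Preliminaries

### A. Cost Functions and Scheduling Fields

A scheduling field is a measurable map $\mu:\mathbb R_+^n\to\mathbb R_+^n$. It determines the link weights $w=\mu(x)$.

**Definition 2.** Let $K\ge1$. A field is *$K$-polynomial* if there are coefficients $c_l>0$, exponents $d_l\in(0,K]$ and a function $\chi>0$ such that

$$
\chi(x)\,c_lx_l^{d_l}\le\mu_l(x)\le K\chi(x)\,c_lx_l^{d_l}\quad\text{for all }l \tag{3}
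$$

whenever $\min_lx_l$ is sufficiently large. It is *$K$-linear* if (3) holds for all $x$, with all $d_l=1$.

MaxWeight is 1-linear. The fields constructed in [1, Sec. V] have components $c_l\phi(\bar x_l)$ or $2c_l(x_l-\tilde Q)\phi(\bar x_l)$, where

$$
\bar x_l=\frac{x_l}{1+\|x\|},\qquad \phi(y)=1-\exp\Big(-\frac{y}{\theta(1-y)}\Big).
$$

We replace negative weights by zero. The ratio $\phi(y)/y$ extends to a positive continuous function on $[0,1]$. Hence the linear cost gives a $K$-linear field, and the shifted quadratic and composite costs give $K$-polynomial fields. In all three cases, $K$ depends only on $\theta$.

### B. The SCA Algorithm

Given $w\ne0$, the aim is to maximize $W(p)=\sum_lw_lr_l(p)$. Links of weight zero are switched off and take no part in the iteration. Put $\alpha_l(p)=\gamma_l/(1+\gamma_l)=g_{ll}p_l/J_l$. As in [1], the algorithm starts in every slot from $\alpha^1=\mathbf 1$ and computes, for $s=1,2,\dots$,

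$$
\nu^s_l=w_l\alpha_l^s,\qquad p^s=\arg\max_{p}\sum_l\nu_l^s\log\gamma_l(p),\qquad \alpha^{s+1}=\alpha(p^s). \tag{4}
$$

Define the prices $\pi_l(p,\nu)=\sum_{j\ne l}\nu_jg_{lj}/I_j(p)$. We call a pair $(p,\nu)$ *balanced* if

$$
p_l\pi_l\le\nu_l\ \text{ for all }l,\quad\text{with equality if }p_l<1. \tag{5}
$$

On the support of $\nu$, these are the optimality conditions of the maximization in (4). The maximizer is unique. Indeed, a single link uses full power, and with at least two links the objective is strictly concave in $\log p$.

We will often use the following consequence of (5), which bounds the share of link $j$ in the interference at receiver $l$:

$$
g_{jl}p_j/I_l\le\nu_j/\nu_l\qquad(j\ne l,\ \nu_l>0). \tag{6}
$$

A vector $p$ is a *KKT point* if $\langle\nabla W(p),p'-p\rangle\le0$ for all $p'\in[0,1]^n$. We associate with it the vector $\nu_l=w_l\alpha_l(p)$. Since

$$
\partial_lW(p)=w_lg_{ll}/J_l-\pi_l\big(p,(w_j\alpha_j(p))_j\big), \tag{7}
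$$

this pair is balanced too. Finally, direct calculation gives, for $\gamma>0$ and $\alpha\in[0,1]$,

$$
\log(1+\gamma)=\alpha\log\gamma+H(\alpha)+\mathrm{KL}\Big(\alpha\,\Big\|\,\frac{\gamma}{1+\gamma}\Big). \tag{8}
$$

**Lemma 1.** *The sequence $W(p^s)$ is nondecreasing. Let $(p,\nu)$ be an iterate $(p^s,\nu^s)$ or a KKT pair. Then $\max_lp_l=1$ and, with constants that depend only on the network,*

$$
\|\nu\|\ge c\|w\|,\qquad c\frac{\nu_l}{\|\nu\|}\le p_l\le C\frac{\nu_l}{\|\nu\|},\qquad r_l(p)\le C\frac{w_l}{\|w\|}. \tag{9}
$$

**Lemma 2.** *For every $w\ne0$, the iterates $p^s$ converge to a KKT point.*

*Converged SCA* outputs this limit. More generally, an output is *$\tau$-accurate* if it is the limit, or if it is an iterate $p^s$ with $|\alpha_l^{s+1}-\alpha_l^s|\le\tau$ for all links of positive weight.

The algorithm in [1] terminates when the surrogate rates before and after tightening nearly agree. By (8), their difference is $\mathrm{KL}(\alpha_l^s\|\alpha_l^{s+1})$. By Pinsker's inequality, a tolerance of $2\tau^2$ in that rule gives a $\tau$-accurate output.

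### C. Drift Criteria

**Lemma 3.**

*(a) Let $V$ be the maximum of finitely many linear functions $V_i$ with positive coefficients, and let $c>0$. Suppose that, for every $B>0$ and all $x$ outside a bounded set depending on $B$, each $V_i$ with $V_i(x)\ge V(x)-B$ has drift at most $-c$. Then the system is stable.*

*(b) Let $Z>0$ be continuous, with nonpositive drift wherever $Z$ is sufficiently small. Suppose that, for every bounded set $\mathcal B$, the quantity $\sup_{x\in\mathcal B}Z(x+a)$ can be made arbitrarily small by a choice of $a\in\mathbb N_0^n$. Then the system is transient.*

Lemmas 1–3 are proved in Appendix A.

## IV. μ-MaxWeight with SCA

We begin with the guarantees. Condition (A2) of [1] requires that $\mu_l(x)/\|\mu(x)\|\to0$ whenever $\|x\|\to\infty$ with $x_l$ bounded.

**Theorem 1.** *Let $\mu$ satisfy (A2), with $\mu(x)\ne0$ for $x\ne0$. Suppose that each slot uses an arbitrary SCA iterate or the limit. If $\sum_l\lambda_l/r_l^\circ<1$ for some $p^\circ\in(0,1]^n$, then the system is stable. In particular, it is stable at $\lambda=\beta r^\circ$ for $\beta<1/n$.*

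A suitable cost function asymptotically doubles this guarantee.

**Theorem 2.** *Let $p^\circ\in(0,1]^n$, $0<\epsilon<1/5$ and $m=\lceil5K\rceil\le n$. Let $\mu$ be $K$-linear with coefficients*

$$
c_l=\frac{(1+\gamma_l^\circ)^\epsilon}{\gamma_l^\circ r_l^\circ}.
$$

*Suppose that each slot uses a KKT point, as converged SCA does. Then the system is stable whenever*

$$
\lambda\le\beta r^\circ\quad\text{with}\quad\beta<\frac{2-\epsilon}{n+m/\epsilon}.
$$

Theorems 1 and 2 are proved in Appendix B. Our main result shows that no choice of coefficients or exponents in (3) does essentially better.

**Theorem 3.** *Let $n\ge4$, $K\ge1$ and $0<\epsilon<1$. There are a network of $n$ links with equal noise powers and a number $\tau_0>0$ with the following property. For every $K$-polynomial field, the policy that uses $\tau_0$-accurate SCA outputs is transient at*

$$
\lambda=\beta\,r(\mathbf 1)\qquad\text{for every }\ \beta\ge\frac{2+\epsilon}{n-1}.
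$$

The loss also occurs when the gains are determined by distances.

**Theorem 4.** *Let $n,K,\epsilon$ be as in Theorem 3, and let $\rho>0$. Consider either of the following settings:*

*(a) All noise powers are equal, and the fields are $K$-linear with equal coefficients.*

*(b) One receiver may have a smaller noise power than the others, and the fields are $K$-polynomial.*

*In each setting there are a network of $n$ links on a line, with gains $(\text{distance})^{-\rho}$, a vector $p^\circ\in(0,1]^n$ and a number $\tau_0>0$ with the following property. For every field of the setting, the policy that uses $\tau_0$-accurate SCA outputs is transient at $\lambda=\beta r^\circ$ for every $\beta\ge(2+\epsilon)/(n-1)$.*

Theorems 3 and 4 are proved in Appendix D.

To combine the bounds, take for each network the supremum of all $\beta$ such that converged SCA with some $K$-polynomial field is stable at $\beta r(\mathbf 1)$. Let $\beta_n(K)$ be the infimum of this quantity over all networks with $n$ links.

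**Corollary 1.** *For every fixed $K\ge1$, as $n\to\infty$,*

$$
\frac{2-O(n^{-1/2})}{n}\le\beta_n(K)\le\frac{2}{n-1}.
$$

*Proof.* Use Theorem 2 with $p^\circ=\mathbf 1$ and $\epsilon=n^{-1/2}$, and let $\epsilon\to0$ in Theorem 3. ∎

**Remark 1** (On the initialization). If the arrival rates are known, a different initialization avoids the loss. Suppose that $\lambda_l<r_l^\circ$ for all $l$, take $w=x$, and start from $\alpha_l^1=1-e^{-\lambda_l}$. By (8) and the optimality of $p^1$,

$$
W(p^s)\ge W(p^1)\ge\sum_lx_l\Big(\lambda_l+\alpha_l^1\log\frac{\gamma_l^\circ}{e^{\lambda_l}-1}\Big)\ge\langle x,\lambda\rangle+c\|x\|.
$$

This is the usual sufficient condition for the stability of MaxWeight [3].

## V. Example: One Weak Link Among Strong Links

Let $k=n-1$. We call link $0$ *weak* and links $1,\dots,k$ *strong*. Given $b\ge2$, put

$$
D=8kb^4,\qquad M=8kD^k,\qquad \kappa=\frac1{8kb^2D^kM^k},\qquad E=4b^4k^2M^k.
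$$

For a parameter $\Gamma>4b^3k^2$, put

$$
\Gamma_j=\Gamma M^j,\qquad\sigma=\kappa/\Gamma,\qquad z_1=8b^2kD^k\Gamma_k^2/\sigma^2.
$$

We consider networks with the following properties.

- **(N1)** $1/b\le g_{jl}\le b$ for every strong $j$ and every $l\ne j$, including $l=0$.
- **(N2)** $g_{jj}=\Gamma_j$ and $\sigma_j=\sigma$ for every strong $j$.
- **(N3)** $g_{00}=\delta\le\sigma_0\le\sigma$, and $g_{0j}\le\sigma$ for every strong $j$.

Such a network is *quiet* if $6bz_1\sigma_0^2\le\sigma$. Given weights $w$, define

$$
a_l=w_lg_{ll},\qquad a_*=\max_{j\ge1}a_j,\qquad z=a_*/a_0.
$$

We only need weights with $a_0>0$ and $a_*>0$.

For large $\Gamma$, the strong links can all transmit together at a rate of about $\log\Gamma$ each. One of them alone obtains only about $2\log\Gamma$.

The weak link makes SCA choose the second option. The first SCA step does not depend on the direct gains, so it protects the weak link by giving all strong links tiny powers. In later steps these powers grow geometrically, with ratios roughly proportional to $a_j$, and the winner of this race suppresses the others. A tie does not help, because tied links have very different weights, and these then decide between them.

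**Lemma 4.** *For every $z_3\ge z_1$ there is $\delta_0>0$, depending only on $k,b,\Gamma,z_3$, such that the following holds for $\delta\le\delta_0$. Suppose that $z_1\le z\le z_3$, or that the network is quiet and $z\le z_3$. Then, at every $\frac16$-accurate output, all strong links have $\gamma_j\le E$, with at most one exception $h$. The exception satisfies $a_h\ge a_*/D^k$.*

The strong links can escape this regime by building up larger weights, but then the weak link starves.

**Lemma 5.** *There are $z_2\ge z_1$ and $L>D^k$, depending only on $k,b,\Gamma,\sigma_0$, and a number $\tau_0\in(0,\frac16]$, depending on the network, such that every $\tau_0$-accurate output with $z\ge z_2$ satisfies:*

*(i) $r_0\le b\delta$, and $r_0\le b\sigma\delta$ if $g_{0j}=\sigma$ for all strong $j$;*

*(ii) $\gamma_j\le1$ for every strong link with $a_j\le a_*/L$.*

Both lemmas are proved in Appendix C. Since $z_2$ does not depend on $\delta$, we can take $z_3$ much larger than $z_2$. The two regimes then overlap, and the overlap prevents the backlog from returning to the origin.

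## VI. Conclusions

We determined the asymptotic worst-case throughput of cost-based control with converged SCA and high-SINR initialization. In single-hop networks, the best $K$-polynomial field guarantees a fraction $(2+o(1))/n$ of what is achieved without power control. For unweighted MaxWeight, our results place the corresponding constant between 1 and 2. The examples do not address warm starts, a fixed small number of iterations, or networks with a moderate range of gains.

## Appendix A: Proofs of Lemmas 1–3

### Proof of Lemma 1

For $s\ge2$, the function $\sum_lw_l(\alpha_l^s\log\gamma_l(p)+H(\alpha_l^s))$ equals $W$ at $p^{s-1}$ and is maximized at $p^s$. Hence (8) gives

$$
W(p^s)-W(p^{s-1})\ge\sum_lw_l\,\mathrm{KL}(\alpha_l^s\|\alpha_l^{s+1})\ge0. \tag{10}
$$

Let $(p,\nu)$ be balanced with $\nu\ne0$. We have $c(\|\nu\|-\nu_l)\le\pi_l\le C\|\nu\|$. Together with (5) and $p_l\nu_l\le\nu_l$, this yields the two bounds on $p_l$ in (9). If no link used full power, summing (5) would give $\|\nu\|=\sum_j\nu_j(1-\sigma_j/I_j)$, which is impossible.

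Next we show $\|\nu\|\ge c\|w\|$. Let $l$ be a link of largest weight. For $s=1$ we have $\nu=w$, so $p_l^1\ge c$ and $W(p^1)\ge c\|w\|$. For $s\ge2$, the bound $r_j\le C\alpha_j$ gives $\|\nu^s\|\ge cW(p^{s-1})\ge cW(p^1)$. At a KKT point, either $p_l=1$ and $\nu_l\ge cw_l$, or (7) gives $cw_l\le\pi_l\le C\|\nu\|$.

Finally, $r_l\le Cp_l$ and $\nu_l\le w_l$ give the last bound in (9). ∎

### Proof of Lemma 2

Restrict all vectors to the support of $w$, and let constants depend on $w$. Put

$$
\Delta_s=\sum_l\Big|\sqrt{\alpha_l^{s+1}}-\sqrt{\alpha_l^s}\Big|,\qquad e_s=\lim_{s'\to\infty}W(p^{s'})-W(p^s).
$$

Since $\mathrm{KL}(\alpha\|\alpha')\ge(\sqrt\alpha-\sqrt{\alpha'})^2$, inequality (10) gives $e_s-e_{s+1}\ge c\Delta_{s+1}^2$.

Substitute $p_l=\sin^2\vartheta_l$. Then $W$ becomes a real-analytic function $F(\vartheta)$, with $|\partial_lF|=2\sqrt{p_l(1-p_l)}\,|\partial_lW|$. This derivative vanishes if $p_l^s=1$. Otherwise (5) and (7) give

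$$
p_l^s\,\partial_lW(p^s)=\nu_l^{s+1}-\nu_l^s-p_l^s\,\pi_l(p^s,\nu^{s+1}-\nu^s).
$$

By (9), both $\alpha_l^s$ and $\alpha_l^{s+1}$ are at most $Cp_l^s$. Therefore $\|\nabla F(\vartheta^s)\|\le C\Delta_s$.

The Łojasiewicz gradient inequality (see [13]) states that, near any point $\vartheta^*$, a real-analytic function satisfies $|F-F(\vartheta^*)|^q\le C\|\nabla F\|$ for some $q\in[\frac12,1)$. Cover the compact set of limit points of $\vartheta^s$ by finitely many such neighborhoods. We obtain $e_s^q\le C\Delta_s$ for all large $s$, with a single $q<1$. By concavity of $e\mapsto e^{1-q}$,

$$
\Delta_{s+1}^2\le C\Delta_s\,(e_s^{1-q}-e_{s+1}^{1-q}),\qquad\text{so}\qquad 2\Delta_{s+1}\le\Delta_s+C(e_s^{1-q}-e_{s+1}^{1-q}).
$$

Summation shows that $\sum_s\Delta_s<\infty$. Thus $\nu^s$ converges to some $\nu$, and $\nu\neq0$ by (9).

Every limit point $p$ of $p^s$ is balanced with $\nu$ and has the same support as $\nu$. It is therefore the unique maximizer in (4) for $\nu$. Hence $p^s\to p$ and $\nu_l=w_l\alpha_l(p)$.

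If $p_l>0$, then (5) is the KKT condition for link $l$. If $p_l=0<w_l$, then $p_l^{s+1}/p_l^s\to w_lg_{ll}/(J_l\pi_l)$. This limit is at most one because $p_l^s\to0$, so $\partial_lW(p)\le0$. If $w_l=0$, then $p_l=0$ and $\partial_lW=-\pi_l\le0$. ∎

### Proof of Lemma 3

The increment $\Delta$ of a linear function of the backlog satisfies $|\Delta|\le C(1+\|A\|)$. Thus, uniformly in the state and for $|\eta|\le1$,

$$
\mathbb E e^{\eta\Delta}\le1+\eta\,\mathbb E\Delta+C\eta^2. \tag{11}
$$

(a) Choose $\eta>0$ so small that, for each $V_i$, the right side of (11) is always at most 2, and is at most $1-\eta c/2$ when the drift is at most $-c$. Put $Z=\sum_ie^{\eta V_i}$. For large $B$, the terms with $V_i<V-B$ contribute at most $\eta cZ/4$ to the expected next value of $Z$. Hence

$$
\mathbb EZ(Q(t+1))\le(1-\eta c/4)\,\mathbb EZ(Q(t))+C,
$$

which implies stability.

(b) Fix a box $\mathcal B=[0,R]^n$. Choose $0<\zeta\le\min_{\mathcal B}Z$ such that the drift is nonpositive on $\{Z<\zeta\}$. Then choose $a$ with $Z(x+a)\le\zeta/2$ on $\mathcal B$.

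At each visit to $\mathcal B$, the backlog after service is still in $\mathcal B$, and the arrival vector equals $a$ with a fixed positive probability. After such an arrival, the maximal inequality for nonnegative supermartingales shows that $Z$ stays below $\zeta$ forever with probability at least $1/2$. In that case the process never returns to $\mathcal B$. Thus every box is visited only finitely often, almost surely. ∎

## Appendix B: Proofs of Theorems 1 and 2

Let $p$ be the power vector in use, and put

$$
\xi_l=x_l/r_l^\circ,\qquad v_l=r_l/r_l^\circ,\qquad\varphi_l=\gamma_l/\gamma_l^\circ.
$$

Let $h$ maximize $p_l/p_l^\circ$, and call the maximum $q$. By Lemma 1, $q\ge1$. Consequently,

$$
I_l\le qI_l^\circ\ \text{ for all }l,\qquad\varphi_h=qI_h^\circ/I_h\ge1,\qquad v_h\ge1. \tag{12}
$$

### Proof of Theorem 1

The drift of $\sum_l\xi_l$ is $\sum_l(\lambda_l-\min\{x_l,r_l\})/r_l^\circ$. The rates are bounded, so $x_l<r_l$ can occur only for bounded $x_l$. For such a link, (A2) and (9) give $r_l\to0$ as $\|x\|\to\infty$. By (12), the drift is therefore at most $\sum_l\lambda_l/r_l^\circ-1+o(1)$. Lemma 3(a) applies. ∎

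### Proof of Theorem 2

For every set $S$ of $m$ links, let

$$
V_S=\sum_l\xi_l+\frac1\epsilon\sum_{l\in S}\xi_l,\qquad V=\max_SV_S.
$$

By (3) and (9), $r_l\le Cx_l/\|x\|$. Hence no service is wasted when $\|x\|$ is large. Also, $v_h\ge1$ implies $\xi_h\ge c\|x\|$.

Arrivals contribute at most $\beta(n+m/\epsilon)<2-\epsilon$ to the drift of $V_S$. By Lemma 3(a), it suffices to show that

$$
\sum_lv_l+\frac1\epsilon\sum_{l\in S}v_l\ge2-\epsilon \tag{13}
$$

whenever $V_S\ge V-B$ and $\|x\|$ is sufficiently large.

Suppose that (13) fails. Since $v_h\ge1$, we have $v_h<2-\epsilon$, $v_l<1$ for $l\ne h$, and $v_l<\epsilon$ for $l\in S$. In particular, $h\notin S$.

By (7), the KKT inequality in the direction of $p^\circ$ reads

$$
0\ge\langle\nabla W(p),p^\circ-p\rangle=\sum_l\frac{w_lg_{ll}}{J_l}\Big(p_l^\circ-p_l\frac{I_l^\circ}{I_l}\Big)=\sum_lw_l\gamma_l^\circ\,\frac{I_l^\circ}{I_l}\,\frac{1-\varphi_l}{1+\gamma_l}.
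$$

All terms with $l\ne h$ are nonnegative. Multiplying by $q$ and using (12), we get

$$
\sum_{l\in S}w_l\gamma_l^\circ\frac{1-\varphi_l}{1+\gamma_l}\le w_h\gamma_h^\circ\frac{\varphi_h^2}{1+\gamma_h}. \tag{14}
$$

Write $\Theta_l=1+\gamma_l^\circ$. Then $1+\gamma_l=\Theta_l^{v_l}$ and $\varphi_l=(\Theta_l^{v_l}-1)/(\Theta_l-1)$.

For $l\in S$, convexity of $v\mapsto\Theta_l^v$ gives $\varphi_l\le v_l<\epsilon$, and we also have $1+\gamma_l\le\Theta_l^\epsilon$. For $h$, the mean value theorem gives $\varphi_h\le v_h\Theta_h^{v_h-1}$, so

$$
\varphi_h^2/(1+\gamma_h)\le4\Theta_h^{v_h-2}\le4\Theta_h^{-\epsilon}.
$$

By the choice of coefficients, $\chi\xi_l\le w_l\gamma_l^\circ\Theta_l^{-\epsilon}\le K\chi\xi_l$. Thus (14) implies

$$
(1-\epsilon)\sum_{l\in S}\xi_l\le4K\xi_h.
$$

Exchanging a link $l\in S$ for $h$ increases $V_S$ by at most $B$, so $\xi_l\ge\xi_h-B$. It follows that $(1-\epsilon)m(\xi_h-B)\le4K\xi_h$. Since $(1-\epsilon)m>4K$, this bounds $\xi_h$ by a constant. For large $\|x\|$, that contradicts $\xi_h\ge c\|x\|$. ∎

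## Appendix C: Proofs of Lemmas 4 and 5

Let $u=\sum_{j\ge1}p_j$. By (N1)–(N3), every strong link satisfies

$$
\sigma\le I_j\le b(\sigma+u-p_j)\le bk,\qquad J_j\ge(\sigma+u)/b. \tag{15}
$$

We need two facts about a balanced pair $(p,\nu)$.

**(F1)** *If $\sum_{j\ge1}\nu_j>bk\nu_0/\sigma$, then some strong link uses full power.*

Otherwise, summing (5) over the strong links gives $\sum_{j\ge1}\nu_j\le\nu_0+\sum_{j\ge1}\nu_j(1-\sigma/I_j)$. Since $I_j\le bk$, this contradicts the hypothesis.

**(F2)** *Let $i\ne j$ be strong links with $\nu_i>0$. If $\nu_j\le\nu_i/2$ or $u\le\sigma$, then $p_j/p_i\le2kb^2\nu_j/\nu_i$.*

If $p_i=1$, this follows from (6) and $I_i\le bk$. If $p_i<1$, then (5) and (N1) give

$$
\nu_i=p_i\pi_i\le b^2p_i\pi_j+\nu_j\,g_{ij}p_i/I_j.
$$

When $\nu_j\le\nu_i/2$, the last term is at most $\nu_i/2$. Multiplying by $p_j$ then gives $p_j\nu_i\le2b^2p_i\nu_j$. When $u\le\sigma$, we have $p_j\le I_j$, and multiplying by $p_j$ gives $p_j\nu_i\le(b^2+b)p_i\nu_j$. This proves (F2).

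### Proof of Lemma 4

Put $\eta_0=1/(8k^2b^3\Gamma_kM^k)$, and fix an integer $N\ge1$ with $2^{-N}M^k\le\eta_0$.

*Step 1: The strong links start with tiny powers.* Let $\psi_s=\sum_{j\ge1}\nu_j^s/\nu_0^s$, so that $\psi_1\le kz\delta$.

Suppose that $\psi_s\le1/2$. By (6), the strong links contribute at most a fraction $\psi_s$ of $I_0(p^s)$. Hence $I_0\le2\sigma_0$ and $u\le2b\sigma_0\psi_s$. Moreover, $p_0\pi_0\le\sum_{j\ge1}\nu_j^s<\nu_0^s$, so $p_0^s=1$. It follows that $\nu_0^{s+1}\ge a_0/(3\sigma_0)$ and $\sum_{j\ge1}\nu_j^{s+1}\le a_*u/\sigma$. Therefore

$$
\psi_{s+1}\le(6bz\sigma_0^2/\sigma)\,\psi_s. \tag{16}
$$

Choose $\delta_0$ with $kz_3\delta_0(6bz_3)^N\le1/(2b\Gamma_k)$. Since $\sigma_0^2/\sigma\le1$, we get $\psi_s\le1/(2b\Gamma_k)$ for $s\le N$. Thus

$$
u(p^s)\le\sigma/\Gamma_k\quad\text{and}\quad\gamma_j(p^s)\le1\ \text{ for all strong }j\qquad(s\le N). \tag{17}
$$

If the network is quiet and $z\le z_1$, the factor in (16) is at most one. Then (17) holds for all $s$, and the lemma follows. From now on, let $z_1\le z\le z_3$.

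*Step 2: The leading group.* List the strong links by decreasing $a_j$. Let $T$ be the longest initial segment in which each value exceeds $1/D$ times its predecessor. Then $a_j\ge a_*/D^k$ on $T$, and so

$$
w_j\le(D^k/M)\,w_h=w_h/(8k)\qquad\text{for }h,j\in T,\ h<j. \tag{18}
$$

Let $i$ be the link of $T$ with the smallest number. Every strong $j\notin T$ has $a_j\le a_i/D$ and $w_j\le M^kw_i$.

If some strong link has $\gamma_j(p)\ge1/2$, then $p_j\ge\sigma/(2\Gamma_k)$. Hence $w_0\alpha_0(p)\le a_0/I_0\le2b\Gamma_ka_0/\sigma$. Since $z\ge z_1$ and $w_h\ge a_*/(D^k\Gamma_k)$ on $T$, we obtain

$$
\max_{j\ge1}\gamma_j(p)\ge\tfrac12\quad\Longrightarrow\quad\frac{bk}{\sigma}\,w_0\alpha_0(p)\le\frac{w_h}{4}\ \text{ for all }h\in T. \tag{19}
$$

*Step 3: Links outside $T$ fall behind.* Let $s^*$ be the first $s$ with $\gamma_i(p^s)>1$, and put $s^*=\infty$ if there is none. By (17), $s^*>N$.

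Fix a strong $j\notin T$. For $s<s^*$, (15) gives $J_i\le2I_i\le2b^2J_j$ at $p^s$. Whenever (F2) applies at such a step,

$$
\frac{\nu_j^{s+1}}{\nu_i^{s+1}}=\frac{a_j\,p_j^s\,J_i}{a_i\,p_i^s\,J_j}\le\frac{4kb^4}{D}\,\frac{\nu_j^s}{\nu_i^s}=\frac12\,\frac{\nu_j^s}{\nu_i^s}.
$$

For $s\le N$, (F2) applies because $u\le\sigma$. The ratio starts at no more than $M^k$, so it is at most $\eta_0$ at step $N+1$. From then on, (F2) applies because the ratio is below $1/2$. Thus $\nu_j^s\le\eta_0\nu_i^s$ for all finite $s$ with $N<s\le s^*$. For these $s$, (F2) gives

$$
\gamma_j(p^s)\le b\Gamma_k\,p_j^s/p_i^s\le2kb^3\Gamma_k\eta_0=\frac1{4kM^k}. \tag{20}
$$

*Step 4: They never recover.* Suppose that $s^*<\infty$. We show by induction that, for all $s\ge s^*$,

$$
\gamma_i(p^s)>1\quad\text{and}\quad\nu_j^{s+1}\le w_i/(4k)\ \text{ for all strong }j\ne i. \tag{21}
$$

For $s=s^*$, this follows from (18) if $j\in T$. If $j\notin T$, it follows from (20) and $w_j\le M^kw_i$.

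Assume (21), and consider $p^{s+1}$. We have $\nu_i^{s+1}\ge w_i/2$. By (6), each other strong link contributes at most a fraction $1/(2k)$ of $I_i$. The noise and the weak link together contribute at most $2\sigma$. Hence $I_i\le4\sigma$, and $p_j\le2b\sigma<1$ for strong $j\ne i$.

By (19) and (F1), some strong link uses full power, and this can only be link $i$. Consequently $\gamma_i\ge\Gamma/(4\sigma)>1$. For strong $j\ne i$, we have $I_j\ge1/b$, so

$$
\gamma_j\le2b^2\sigma\Gamma_j\le1,\qquad\nu_j^{s+2}\le2b^2\sigma a_j\le2b^2\kappa D^kM^kw_i=\frac{w_i}{4k}.
$$

This completes the induction. Together with (17) and (20), it shows that every strong link outside $T$ has $\gamma_j\le1$ at every iterate, and hence at the limit.

*Step 5: Only one link of $T$ survives.* Let $(p,\nu)$ be a $\frac16$-accurate output. If no strong link has $\gamma_j>1$, we are done. Otherwise let $h$ be the strong link with the smallest number such that $\gamma_h>1$. Then $h\in T$.

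If $p=p^s$, then $s>N$ and $\alpha_h^s\ge1/3$, so $\gamma_h(p^{s-1})\ge1/2$. We apply (19) to $p^{s-1}$, or to $p$ if the output is the limit. In both cases $\nu_h\ge w_h/3>bk\nu_0/\sigma$. By (F1), some strong link uses full power.

By (6) and (18), the links $j\in T$ with $j>h$ contribute at most half of $I_h$. Every remaining strong link $j\ne h$ has $\gamma_j\le1$, so $p_j\le bk/\Gamma$. Therefore

$$
I_h\le2(2\sigma+b^2k^2/\Gamma)\le4b^2k^2/\Gamma.
$$

It follows that every strong $j\ne h$ has $p_j\le bI_h\le4b^3k^2/\Gamma<1$. Thus $p_h=1$, and $\gamma_j\le b\Gamma_kp_j\le E$ for all strong $j\ne h$. ∎

### Proof of Lemma 5

Let $z\ge z_1$, so that $z\ge1$. Let $f$ be a strong link with $a_f=a_*$, and put

$$
c_*=\frac{\sigma_0}{4b\Gamma_k(1+\Gamma_k/\sigma)}.
$$

We first show that, for small enough $\tau_0$, every $\tau_0$-accurate output satisfies

$$
\|\nu\|\ge c_*a_*\qquad\text{and}\qquad\nu_0\le a_0/\sigma_0. \tag{22}
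$$

The first iterate is not $\frac16$-accurate, because $\alpha_0^1=1$ and $\alpha_0^2\le1/2$. For every other output, the second bound follows from $\alpha_0\le\delta/\sigma_0$.

For the first bound, note that $\pi_f\le b\|\nu\|/\sigma_0$ and $J_f\le2\Gamma_k$. Also, $p_f=1$ implies $\alpha_f(p)\ge1/2$.

At the limit, which is a KKT point, either $p_f=1$ and $\nu_f\ge a_*/(2\Gamma_k)$, or $a_*/J_f\le\pi_f$. Both cases give the first bound.

Now let the output be $p^s$ with $s\ge2$, and suppose that $\|\nu^s\|<c_*a_*$. All links satisfy $\alpha_l\le r_l\le(1+\Gamma_k/\sigma)\alpha_l$. Hence, for $2\le s'\le s$,

$$
\|\nu^{s'}\|\le W(p^{s'-1})\le W(p^{s-1})\le(1+\Gamma_k/\sigma)\|\nu^s\|\le\frac{\sigma_0a_*}{4b\Gamma_k}.
$$

At each of these steps, therefore, $\alpha_f^{s'}\le1/4$ and $\pi_f\le a_*/(4\Gamma_k)$. If $p_f^{s'}=1$, then $\alpha_f^{s'+1}\ge1/2$. Otherwise (5) gives $\alpha_f^{s'+1}=a_*\alpha_f^{s'}/(\pi_fJ_f)$. In both cases $\alpha_f^{s'+1}\ge2\alpha_f^{s'}$. Using (9) and $\|w\|\le a_*(k+1/\delta)$, we obtain

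$$
\alpha_f^{s+1}-\alpha_f^s\ge\alpha_f(p^1)\ge c\,\frac{w_f}{\|w\|}\ge\frac{c}{\Gamma_k(k+1/\delta)}.
$$

This is a contradiction once $\tau_0$ is smaller than the right side. Thus (22) holds.

(i) By (22), $\nu_0\le a_*/(z\sigma_0)$. Choose $z_2$ so large that $z\ge z_2$ implies

$$
\sum_{j\ge1}\nu_j\ge c_*a_*/2>bk\nu_0/\sigma^2.
$$

This choice depends only on $k,b,\Gamma,\sigma_0$. By (F1), some strong link uses full power. Thus $I_0\ge1/b$ and $r_0\le b\delta p_0$. If all $g_{0j}=\sigma$, then $\pi_0\ge\sigma\sum_{j\ge1}\nu_j/(bk)>\nu_0/\sigma$, so $p_0\le\sigma$.

(ii) Put $L=2b^2n/(c_*\sigma)$, which exceeds $D^k$. If $a_j\le a_*/L$, then $\nu_j\le w_j\le c_*a_*/2$. Since all $I_l\le bn$, we get $\pi_j\ge c_*a_*/(2b^2n)$. Hence

$$
\gamma_j\le\Gamma_jp_j/\sigma\le a_j/(\sigma\pi_j)\le1.\qquad∎
$$

## Appendix D: Proofs of Theorems 3 and 4

### 1) The networks

For Theorem 3, take a quiet network with $b=2$, all gains in (N1) equal to one, and $g_{0j}=\sigma$. Let $p^\circ=\mathbf 1$. Dividing the noise and all gains at receiver $l$ by $\sigma_l$ makes the noise powers equal. This changes no SINR and hence no iterate, so we work with the unscaled network.

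For Theorem 4, place receiver $l$ at the point $l\in\{0,\dots,k\}$. Place strong transmitter $j$ at $j+\Gamma_j^{-1/\rho}$ and the weak transmitter at $-\delta^{-1/\rho}$. Then (N1)–(N3) hold with $b=\max\{2,n^\rho\}$. Take $\sigma_0=\sigma$ in setting (a) and a quiet network in setting (b). Let $p_0^\circ=1$ and $p_j^\circ=\sigma$ for strong $j$.

In all cases, $\gamma_j^\circ\ge\Gamma/(bk)$ for strong $j$. Moreover, $r_0^\circ\ge\delta/(2bn)$ in Theorem 3 and $r_0^\circ\ge\delta/(2bn\sigma)$ in Theorem 4. So Lemma 5(i) gives $r_0\le2b^2n\sigma\,r_0^\circ$ for $z\ge z_2$ in both theorems.

Put

$$
\beta_0=(2+\epsilon)/k,\qquad\bar E=\log(1+E),\qquad\bar R=\log(1+\Gamma_k/\sigma).
$$

No rate exceeds $\bar R$. As $\Gamma\to\infty$, we have $\bar R=(2+o(1))\log\Gamma$ and $\sigma\to0$, while $\bar E$ stays fixed. We can therefore fix $\Gamma$ so that, for every $\lambda=\beta r^\circ$ with $\beta\ge\beta_0$,

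$$
\lambda_j-\bar E\ge\frac{\beta}{\beta_0}\Big(1+\frac\epsilon3\Big)\frac{\bar R}{k}\ \text{ for strong }j,\qquad r_0\le\frac{\lambda_0}2\ \text{ for }z\ge z_2. \tag{23}
$$

Next fix $\sigma_0$, and take $z_2$ and $L$ from Lemma 5. Choose $\omega\in(0,\frac1{2K}]$ with $(KD^k)^\omega\le1+\epsilon/4$, and put

$$
L'=KLk^{2/\omega},\qquad z_3=K^2z_2\max\{64L',\,3k\Gamma_k\}.
$$

Finally, choose $\delta\le\min\{\delta_0,\sigma_0\}$ so small that

$$
kKz_2\beta_0\,\delta<\epsilon\bar R/3, \tag{24}
$$

and take $\tau_0$ from Lemma 5. None of these choices depends on the field or on $\beta$.

### 2) Proof of Theorem 4(a)

We may take all $c_l=1$. Let

$$
X=\sum_{j\ge1}x_j,\qquad G_2=kKz_2\delta\,x_0,\qquad G_1=X-G_2,
$$

and consider states with $G_1,G_2>0$. By (3),

$$
\frac{X}{kK\delta x_0}\le z\le\frac{K\Gamma_kX}{\delta x_0}.
$$

Thus $z\ge z_2$, and by (23) the drift of $G_2$ is bounded below by a positive constant.

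If also $G_1\le2G_2$, then $z\le z_3$, and Lemma 4 gives $\sum_{j\ge1}r_j\le\bar R+k\bar E$. By (23), the drift of $X$ is at least $(\beta/\beta_0)\epsilon\bar R/3$. The drift of $G_2$ is at most $kKz_2\delta\beta$, since $r_0^\circ\le1$. By (24), the drift of $G_1$ is then also bounded below by a positive constant.

Let $Z=e^{-\eta G_1}+e^{-\eta G_2}$, with $\eta>0$ small. By (11), the second term contracts in expectation by a factor $1-c$. So does the first term if $G_1\le2G_2$. If $G_1>2G_2$, the expected next value of the first term is at most $2e^{-2\eta G_2}$, which is less than $ce^{-\eta G_2}$ for large $G_2$. Hence $Z$ has nonpositive drift wherever it is sufficiently small.

Starting from any bounded set, we can make $Z$ arbitrarily small by adding many packets to queue 0 and sufficiently many to queue 1. Lemma 3(b) gives transience. ∎

### 3) Proof of Theorems 3 and 4(b)

Here the network is quiet, so Lemma 4 covers all $z\le z_3$. Since the coefficients and exponents are arbitrary, we replace the total backlog $X$ by a slightly concave function.

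Let $y_l=g_{ll}c_lx_l^{d_l}$. When all queues are large, (3) gives $\chi y_l\le a_l\le K\chi y_l$. Write $y_{\min}$ and $y_{\max}$ for the extremes over the strong links. Define

$$
U(x)=\sum_{j\ge1}\frac{(g_{jj}c_j)^{-\omega}\,x_j^{1-\omega d_j}}{1-\omega d_j},\qquad\zeta_j=\partial_jU=y_j^{-\omega}.
$$

*Step 1: Growth of $U$.* We claim that

$$
\sum_{j\ge1}\zeta_j(\lambda_j-r_j)\ge\frac{\epsilon\bar R}{12k}\|\zeta\|\qquad\text{if }z\le z_3\ \text{ or }\ y_{\max}\ge L'y_{\min}. \tag{25}
$$

By (23), it suffices to show that the strong links with $r_j>\bar E$ have total $\zeta$-weight at most $(1+\epsilon/4)\|\zeta\|/k$.

If $z\le z_3$, Lemma 4 allows at most one such link $h$, and $y_h\ge y_{\max}/(KD^k)$. Thus $\zeta_h\le(1+\epsilon/4)\zeta_j$ for every strong $j$, as required.

If $z>z_3$ and $y_{\max}\ge L'y_{\min}$, Lemma 5(ii) shows that each such link has $y_j\ge y_{\max}/(KL)\ge k^{2/\omega}y_{\min}$. Hence $\zeta_j\le\|\zeta\|/k^2$ for each of them. This proves (25).

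*Step 2: Level functions.* Put $q=\max_{j\ge1}(1/d_j)-\omega>0$. When all strong $y_j$ equal $y$, the function $U$ is asymptotic to $C_Uy^q$ as $y\to\infty$, for some $C_U>0$. Define

$$
G_*=(U/C_U)^{1/q},\qquad G_0=8Kz_2\,y_0,\qquad G_j=8KL\,y_j\quad(1\le j\le k).
$$

Let $\Lambda$ be the minimum of these $k+2$ nondecreasing functions. From now on $\Lambda$ is large. Then all queues are large, and monotonicity of $U$ gives $y_{\min}/2\le G_*\le2y_{\max}$.

Call one of these functions $G$ *active* if $G\le4\Lambda$. Every active $G$ satisfies

$$
\langle\nabla G,\lambda-r\rangle\ge c\|\nabla G\|, \tag{26}
$$

as the following three cases show.

- If $G_0$ is active, then $G_0\le8y_{\max}$, so $z\ge z_2$. By (23), $r_0\le\lambda_0/2$.
- If $G_j$ is active for a strong $j$, then $G_j\le8y_{\max}$, so $a_j\le a_*/L<a_*/D^k$. Lemma 4 for $z\le z_3$, and Lemma 5(ii) for $z>z_3$, give $r_j\le\bar E$. Now use (23).
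- If $G_*$ is active, then $y_{\min}\le8G_0=64Kz_2y_0$. Either $z\le z_3$, or $y_{\max}\ge z_3y_0/K\ge L'y_{\min}$. So (25) applies.

For an active $G$, the ratio $\|\nabla G\|/G$ is within constant factors of $\Lambda^{-1/d}$, where $d$ is one of the exponents $d_l$. For $G_0,\dots,G_k$ this is immediate. For $G_*$, the ratio equals $\|\zeta\|/(qU)$. Here $U$ is of order $\Lambda^q$, and $\|\zeta\|$ is of order $\Lambda^{-\omega}$ because $\Lambda/(8KL)\le y_{\min}\le8\Lambda$.

Put $\varsigma=1/(2K)$. Since $d\le K$, every active $G$ satisfies

$$
\Lambda^{-C}\le\|\nabla G^\varsigma\|=o(1)\qquad(\Lambda\to\infty). \tag{27}
$$

*Step 3: A supermartingale.* Let $Z=\sum_G\exp(-G^\varsigma)$, where the sum runs over the $k+2$ level functions.

Since $Z$ is nonincreasing in $x$, we may bound its drift from above by truncating the arrivals at a fixed level. Choose this level so high that (26), with a smaller $c$, holds for the truncated means. The increment $Y$ of the backlog is then bounded. No service is wasted, because all queues are large.

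Under a bounded displacement, each $G$ and each of its nonzero partial derivatives changes by a factor $1+o(1)$, uniformly as $\min_lx_l\to\infty$. Hence

$$
G^\varsigma(x+Y)-G^\varsigma(x)=\langle\nabla G^\varsigma,Y\rangle+o(\|\nabla G^\varsigma\|).
$$

By (26) and (27), each active term of $Z$ contracts in expectation by a factor of at most $1-c\Lambda^{-C}$. The term that attains the minimum $\Lambda$ therefore decreases in expectation by at least $c\Lambda^{-C}\exp(-\Lambda^\varsigma)$.

Each inactive function is still at least $2\Lambda$ after the slot. The inactive terms thus contribute at most $(k+1)\exp(-(2\Lambda)^\varsigma)$ to the next value of $Z$. For large $\Lambda$, this is smaller than the decrease just found.

Since $Z\ge\exp(-\Lambda^\varsigma)$, the drift of $Z$ is nonpositive wherever $Z$ is sufficiently small. Adding many packets to every queue makes $Z$ arbitrarily small. Lemma 3(b) gives transience. ∎
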